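# CONTIGUITY TO INDEPENDENT SAMPLING FOR UNORDERED DATA FROM A CLASS OF α-MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary process with summable α-mixing coefficients. Suppose that the conditional density of one observation given all the others, relative to the marginal law, is bounded and can be approximated from nearby observations with summable errors. Suppose also that no nonconstant function of one observation is determined by the others. We prove that the sample, put in random order, has bounded relative entropy with respect to an i.i.d. sample. The two laws are mutually contiguous, and we find the limit of their likelihood ratio. Restricted to sets of vanishing probability, they merge in total variation. No smoothness is required. Thus every symmetric statistic has the same rates in probability as under independence. We apply this to the uniform Bahadur representation of local polynomial quantile estimators.

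*Key words and phrases:* α-mixing process, contiguity, relative entropy, whitening by windowing, conditional quantile, Bahadur representation.

## 1. Introduction

Let $Z_i=(X_i',Y_i)'$, $1\le i\le n$, be consecutive values of a stationary α-mixing process with $X_i\in R^d$, and write $\theta(x)$ for the conditional $\tau$-th quantile of $Y_i$ at $X_i=x$. Chaudhuri (1991) studied the local polynomial estimator of $\theta$ for independent data, and Honda (2000) extended the theory to mixing data. For $\theta$ with $p$ derivatives, Honda recovered the uniform Bahadur remainder of the i.i.d. case. He required $\alpha_k=O(k^{-r})$ with $r>5d+7+6d/p$, and that the past carry no information on $Y_i$ beyond $X_i$ (his Assumption 8). Without the latter condition his remainder is larger.

Many other estimators are known to behave under mixing as they do under independence. See Robinson (1983), Truong and Stone (1992), Masry (1996) and Kong *et al.* (2010). Hart (1996) calls the phenomenon whitening by windowing. It is usually proved by reworking the i.i.d. argument for the estimator at hand.

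All these estimators are symmetric functions of the observations. We therefore ask whether the phenomenon is a property of the unordered sample itself. Let $P_n$ be the law of $Z_1,\dots,Z_n$ after a uniform random permutation, and let $Q_n$ be the law of an i.i.d. sample with the same marginal law $\pi$. We assume that the mixing coefficients are summable, that the conditional density of $Z_0$ given the other observations is bounded and nearly local, and that no nonconstant function of $Z_0$ can be interpolated exactly (Assumptions 1–4). We then prove the following.

1. The relative entropy $D(P_n\|Q_n)$ is bounded in $n$. If only the observations in a set $A$ are kept, it tends to zero with $\pi(A)$, uniformly in $n$.
2. $P_n$ and $Q_n$ are mutually contiguous. Asymptotically, their likelihood ratio is that of two Gaussian laws for the empirical process.

For such processes, any $O_P$ or $o_P$ statement about a symmetric statistic is true if and only if it is true for independent data. Symmetric statistics computed in a shrinking window also keep their limit laws. For the quantile estimator we obtain the i.i.d. uniform remainder without Assumption 8, and with $r>1$ for all $d$ and $p$.

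There are several earlier comparisons of dependent and independent samples. Neumann (1998) coupled the two in order to compare kernel density estimators. Grama and Neumann (2006) proved local asymptotic equivalence of smooth first order autoregression and regression. Closest to this article, de Bernardini *et al.* (2018) bounded $\|P_n-Q_n\|_{TV}$ uniformly in $n$ for Markov chains whose transition density is Hölder continuous and uniformly close to the invariant density. Han and Niles-Weed (2024) obtained $\chi^2$ bounds free of $n$ for permuted observations that are independent but not identically distributed. We know of no earlier contiguity theorem or likelihood ratio limit for unordered mixing samples on a general state space.

Our proof bounds the entropy by a Fisher information, as Kontoyiannis *et al.* (2005) did for Poisson approximation. The main step is an identity obtained by deleting one observation and moving another into its place. It uses the antisymmetry device of Stein (1986), and the move resembles the one on near-perfect matchings in Jerrum and Sinclair (1989).

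The results have three limitations. The transferred rates hold in probability, whereas Honda's hold almost surely. Our density assumption is stronger than the customary bounds on pairs of observations, which do not suffice here. Finally, the overlapping lagged vectors of an autoregression reveal their own order, so we cover autoregressions only on regions where they cannot overlap.

Section 2 gives the assumptions, examples and entropy bounds, and Section 3 contains the proofs. Section 4 treats the likelihood ratio and its statistical consequences.

## 2. Entropy bounds and local approximation

Let $\{\omega_i\}_{i\in\mathbb Z}$ be a stationary process with α-mixing coefficients $\alpha_k$, and put $\alpha_0=1$. The observation $Z_i$ is a fixed function of $\omega_i$. It takes values in a standard Borel space and has law $\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\pi)$, and $H_0$ for the subspace of functions with mean zero.

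Fix an integer $\ell\ge0$ and a σ-field $\mathcal G_0\subset\sigma(\omega_j,j\in\mathbb Z)$ with respect to which all $Z_j$, $j\ne0$, and all $\omega_j$, $|j|>\ell$, are measurable. Its shifts are denoted by $\mathcal G_i$. The basic choice is $\omega_i=Z_i$ and $\mathcal G_0=\sigma(Z_j,j\ne0)$. The extra freedom allows us to condition on latent variables.

ASSUMPTION 1. $\sum_k\alpha_k<\infty$.

ASSUMPTION 2. The conditional law of $Z_i$ given $\mathcal G_i$ has a density $q_i$ with respect to $\pi$, and $q_i\le M$ for a constant $M$.

We regard $q_i$ as a random element of $H$, and put $\rho_i=q_i-1$ and

$$q_i^{(k)}=E\{q_i\mid\mathcal G_i\cap\sigma(\omega_{i-k},\dots,\omega_{i+k})\},\qquad \delta_k=(E\|q_0-q_0^{(k)}\|^2)^{1/2}.$$

ASSUMPTION 3. $\sum_k\delta_k<\infty$.

ASSUMPTION 4. If $f\in H_0$ and $f(Z_0)$ is a.s. equal to a $\mathcal G_0$-measurable variable, then $f=0$.

*Remark* 2.1. Assumption 4 holds if $q_0>0$. To see its role, define $R$ on $H_0$ by $Rf=E\{\langle\rho_0,f\rangle\rho_0\}$. This operator is nonnegative and has finite trace, and

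$$\langle Rf,f\rangle=E[E\{f(Z_0)\mid\mathcal G_0\}^2]\le\|f\|^2 .$$

Assumption 4 excludes equality for $f\neq0$. Since $R$ is compact, $\|R\|<1$, and $G=(I-R)^{-1}$ is bounded.

For quantile estimation on a compact set it is enough to know censored data. Given a compact set $O\subset R^d$ and an interval $J=[j_0,j_1]$, these are

$$Z_i=(X_i',(Y_i\vee j_0)\wedge j_1)'\ \text{ if } X_i\in O,\qquad Z_i=\dagger\ \text{ otherwise}.\tag{2.1}$$

PROPOSITION 2.1. *Assumptions* 1–4 *hold for the following stationary models.*

(i) *$\{U_i\}$ is any process with summable α-mixing coefficients. Given $\{U_i\}$, the $Z_i$ are independent with $\pi$-densities $k(\cdot\mid U_i)$, where $0<k\le M$.*

(ii) *$Z_i$ is a function of $\xi_i$, where $\{\xi_i\}$ is a Markov chain of finite order whose transition density with respect to some probability measure lies between two positive constants.*

(iii) *$Z_i$ is given by* (2.1) *with $Y_i=m(X_i,e_i)$, where $m$ is continuous and each $m(x,\cdot)$ is an increasing bijection of the line. The process $\xi_i=(X_i',e_i)'$ is either a causal invertible Gaussian ARMA process with nonsingular innovation covariance, or a Markov chain of finite order with summable α-mixing coefficients and a Lipschitz log transition density.*

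(iv) *$\{\xi_i\}$ is a real chain as in* (ii), *the reference measure having a positive Lebesgue density, and $X_i=(\xi_{i-d},\dots,\xi_{i-1})'$, $Y_i=\xi_i$. The observation is* (2.1) *with $O=I_1\times\dots\times I_d$, where $I_1,\dots,I_d,J$ are disjoint compact intervals.*

Model (iii) allows serially correlated and heavy-tailed errors. Model (iv) includes $\xi_i=\theta(X_i)+e_i$ with bounded $\theta$ and i.i.d. Student or Laplace errors. For continuous $\theta$ it applies near every $x$ at which $x_1,\dots,x_d,\theta(x)$ are distinct.

Put $a_k=\alpha_k+\delta_k$, which is nonincreasing, and

$$\Omega(v)=\sum_{k\ge0}\min(v,a_k).$$

Then $\Omega$ is bounded and $\Omega(v)\to0$ as $v\to0$. If $a_k=O(k^{-r})$ with $r>1$, then $\Omega(v)=O(v^{1-1/r})$. The letter $C$ denotes constants that depend only on upper bounds for $M$, $\ell$, $\|G\|$ and $\sum a_k$.

Let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, independent of the process, and put $\tilde Z_i=Z_{\sigma(i)}$. Thus $P_n$ is the law of $(\tilde Z_1,\dots,\tilde Z_n)$ and $Q_n=\pi^n$. Replacing every coordinate outside a set $A$ by one fixed symbol turns these laws into $P_n^A$ and $Q_n^A$.

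THEOREM 2.1. *Under Assumptions* 1–4, *for every $n$ and every measurable $A$,*

$$D(P_n^A\|Q_n^A)\le C\,\Omega(\pi(A)).$$

*In particular $\sup_nD(P_n\|Q_n)<\infty$.*

Pinsker's inequality gives the following consequence.

COROLLARY 2.1. *Suppose Assumptions* 1–4 *hold. Let $T_n$ be any symmetric function of the observations that fall in a set $A_n$. The total variation distance between the law of $T_n$ and its law under independence is at most $C\,\Omega(\pi(A_n))^{1/2}$. It tends to zero whenever $\pi(A_n)\to0$.*

For a window of probability $O(h^d)$ and $a_k=O(k^{-r})$, the bound is $O(h^{d(r-1)/(2r)})$, however many observations the window contains. The usual Poisson process approximation (Barbour *et al.* (1992)) has an error term of order $nh^{2d}$. At $h=n^{-1/(2p+d)}$, that term vanishes only if $2p<d$.

Without Assumption 4 we lose a logarithm, or else an arbitrarily small fraction of the sample.

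THEOREM 2.2. *Suppose only that the densities $q_i$ exist, that $E\|\rho_0\|^2<\infty$, and that $V=\sum_{k\in\mathbb Z}|E\langle\rho_0,\rho_k\rangle|<\infty$. These conditions follow from Assumptions* 1–3. *Then for $m\le n$ the law $P_{n,m}$ of $(\tilde Z_1,\dots,\tilde Z_m)$ satisfies*

$$D(P_{n,m}\|\pi^m)\le V\sum_{j=1}^{m-1}\frac1{n-j}.$$

*Remark* 2.2. In each of the following examples $\|P_n-Q_n\|_{TV}\to1$.

(a) *Assumption* 1 *cannot be relaxed to $\alpha_k=O(1/k)$.* Let $U_i\in[-1,1]$ stay in place with probability $1-|U_i|$, and otherwise be redrawn from the density $|u|$. This is the symmetric version of a chain of Doukhan *et al.* (1994), and $\alpha_k=O(1/k)$. Given this chain, let the $Z_i=\pm1$ be independent with means $\mathrm{sign}(U_i)/2$. Assumptions 2–4 hold as in (i). The holding times have tail $2/\{(k+1)(k+2)\}$ and carry independent signs. Hence $\sum Z_i/(n\log n)^{1/2}$ has a nondegenerate normal limit, whereas it tends to zero under $Q_n$.

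(b) *Bounds on pair densities cannot replace Assumptions* 2 *and* 3. Let the $e_i$ be i.i.d. uniform on $[0,1)$. According to independent fair coins, let $Z_i$ be $e_i$ or $e_{i-1}+e_{i-2}$ modulo 1. This process is 2-dependent and pairwise independent. With probability tending to one, some observation is the sum modulo 1 of two others. That event is $Q_n$-null.

(c) *Assumption* 4 *cannot be dropped.* Let $Z_i=(e_i,e_{i+1})$ for fair bits $e_i$. Assumptions 1–3 hold. The numbers of occurrences of $(0,1)$ and $(1,0)$ differ by at most one, an event of $Q_n$-probability $O(n^{-1/2})$. Thus $D(P_n\|Q_n)\ge\frac12\log n-O(1)$, and the order given by Theorem 2.2 for $m=n$ is attained.

## 3. Proofs

Assumptions 1–4 are in force in the three lemmas. Let $\mathcal D\subset H$ be the set of probability densities bounded by $M$. All conditional expectations of $q_i$ lie in $\mathcal D$, and we take jointly measurable versions of them.

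We use two known inequalities. First, let $U$ and $U'$ be bounded random elements of a separable Hilbert space, measurable with respect to σ-fields whose mixing coefficient is $\alpha$. Then, with an absolute constant (Dehling and Philipp (1982)),

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\alpha\|U\|_\infty\|U'\|_\infty .\tag{3.1}$$

Second, put $\mathrm{Ent}_\mu F=\int F\log F\,d\mu-(\int F\,d\mu)\log\int F\,d\mu$. For a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ and bounded $F\ge0$,

$$\mathrm{Ent}_\mu F\le\sum_{i=1}^n\int\mathrm{Ent}_{\mu_i}F\,d\mu ,\tag{3.2}$$

where $\mathrm{Ent}_{\mu_i}$ acts on the $i$-th coordinate (Boucheron *et al.* (2013), Chapter 4).

LEMMA 3.1. *Let $\phi$ map $\mathcal D$ into a separable Hilbert space and let $b$ map $\mathcal D$ into $[0,\infty)$. Suppose both are bounded by $C$ and Lipschitz with constant $C$. Put $v=\min\{Eb(q_0),E\|\phi(q_0)\|^2\}$. Then for every $t$,*

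$$E\Big[b(q_t)\Big\|\sum_{u=1}^n\{\phi(q_u)-E\phi(q_0)\}\Big\|^2\Big]\le Cn\,\Omega(v).$$

PROOF. Write $\phi_u=\phi(q_u)-E\phi(q_0)$ and $c_{uw}=E\{b(q_t)\langle\phi_u,\phi_w\rangle\}$ for $u\le w$. Boundedness and the Cauchy–Schwarz inequality give $|c_{uw}|\le Cv$.

Put $k=\lfloor(w-u)/6\rfloor$. Either $u$ lies at least $3k$ to the left of both $t$ and $w$, or $w$ lies at least $3k$ to the right of both $t$ and $u$. Replace each of the three densities $q_i$ by $q_i^{(k)}$. This changes $c_{uw}$ by at most $C\delta_k$. The isolated factor now has mean of norm at most $C\delta_k$, and its mixing coefficient with the product of the other two is at most $\alpha_k$. By (3.1), $|c_{uw}|\le Ca_k$. Summing $C\min(v,a_k)$ over $u$ and $w$ proves the lemma. □

Put $T=\sigma(n)$ and $\mathcal H=\sigma(\tilde Z_1,\dots,\tilde Z_{n-1})$. Let $F$ be a bounded function of $n-1$ arguments, with symmetrization $F^*$. For any integrable functions $V_1,\dots,V_n$ of the process,

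$$E\{F(\tilde Z_1,\dots,\tilde Z_{n-1})V_T\}=\frac1n\sum_{t=1}^nE\{F^*(Z_j,j\ne t)V_t\}.\tag{3.3}$$

Here and below, sample indices run from 1 to $n$. The factor $F^*(Z_j,j\ne t)$ is $\mathcal G_t$-measurable, so $V_t=f(Z_t)$ and $V_t=\langle q_t,f\rangle$ give the same value. Hence the conditional density of $\tilde Z_n$ given $\mathcal H$ is

$$1+s,\qquad s=E(\rho_T\mid\mathcal H).$$

We need $s$ to be of order $n^{-1/2}$, although $\rho_T$ is of order one. The next lemma supplies a term of conditional mean zero that almost cancels $\rho_T$. For $t\ne u$, let $q_{tu}=E(q_t\mid\mathcal G_t\cap\mathcal G_u)$. This is the conditional density of $Z_t$ given $\mathcal G_t\cap\mathcal G_u$.

LEMMA 3.2. *We have $s=E(\Delta_T\mid\mathcal H)$, where*

$$\Delta_t=\rho_t+\frac1n\sum_{u\ne t}q_{tu}(Z_u)\,G(q_{ut}-q_{tu}).$$

PROOF. The densities $q_{tu}$, $q_{ut}$ and the $Z_j$ with $j\ne t,u$ are measurable with respect to $\mathcal G_t\cap\mathcal G_u$. Given this σ-field, $Z_u$ has density $q_{ut}$. Therefore

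$$\begin{aligned}&E\{F^*(Z_j,j\ne t)\,q_{tu}(Z_u)\,G(q_{ut}-q_{tu})\}\\&\quad=E\Big\{G(q_{ut}-q_{tu})\int F^*(z;Z_j,j\ne t,u)\,q_{tu}(z)q_{ut}(z)\,\pi(dz)\Big\}.\end{aligned}$$

The right hand side changes sign when $t$ and $u$ are interchanged. Its sum over all ordered pairs is zero, and (3.3) gives the result. □

LEMMA 3.3. *Let $B:H_0\to H$ be linear with $\|B\|\le1$, and put $v=E\|BG\rho_0\|^2$. Then*

$$nE\|Bs\|^2\le C\,\Omega(v).$$

PROOF. By Lemma 3.2 and Jensen's inequality, it suffices to bound $nE\|B\Delta_t\|^2$ for each fixed $t$. For $u\ne t$ define

$$\begin{aligned}\eta_u&=\{q_{tu}(Z_u)-\langle q_{tu},q_u\rangle\}\,G(q_{ut}-q_{tu}),\\ \zeta_u&=\langle q_{tu},q_u\rangle G(q_{ut}-q_{tu})-\langle q_t,q_u\rangle G(q_u-q_t).\end{aligned}$$

Put $\bar\rho=n^{-1}\sum_u\rho_u$ and $\bar Rf=n^{-1}\sum_u\langle\rho_u,f\rangle\rho_u$. Since $\langle q_t,q_u\rangle=1+\langle\rho_t,\rho_u\rangle$,

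$$\frac1n\sum_{u\ne t}\langle q_t,q_u\rangle(q_u-q_t)=\bar\rho+\bar R\rho_t-\rho_t-\langle\rho_t,\bar\rho\rangle\rho_t .$$

Using $\rho_t=G(I-R)\rho_t$, we obtain

$$\Delta_t=G\{\bar\rho+(\bar R-R)\rho_t-\langle\rho_t,\bar\rho\rangle\rho_t\}+\frac1n\sum_{u\ne t}\zeta_u+\frac1n\sum_{u\ne t}\eta_u .\tag{3.4}$$

*The first term.* After applying $B$, its squared norm is at most

$$C\{\|BG\bar\rho\|^2+\|BG(\bar R-R)\|_{HS}^2+\|BG\rho_t\|^2\|\bar\rho\|^2\},$$

where $HS$ denotes the Hilbert–Schmidt norm. Writing $\rho=q-1$, apply Lemma 3.1 with $(b,\phi)$ equal to

$$(1,\ BG\rho),\qquad(1,\ BG\rho\otimes\rho),\qquad(\|BG\rho\|^2,\ \rho).$$

Each of the three expectations is then at most $C\Omega(v)/n$.

*The second term.* Put $\bar a_k=a_{(k-\ell-1)\vee0}$, and set $q_i^{(k)}=1$ for $k<0$. Note that

$$q_i^{(k)}\text{ is }\mathcal G_i\cap\mathcal G_j\text{-measurable if }k\le|i-j|-\ell-1.\tag{3.5}$$

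Conditional expectation is the best approximation in mean square. Hence $q_{tu}-q_t$ and $q_{ut}-q_u$ have root mean square norm at most $C\bar a_{|t-u|}$. By Jensen's inequality we also have $E\|BG(q_{tu}-1)\|^2\le v$, and likewise for $q_{ut}$. Thus $E\|B\zeta_u\|^2\le C\min(v,\bar a_{|t-u|})$, and

$$nE\Big\|\frac1n\sum_{u\ne t}B\zeta_u\Big\|^2\le\sum_{u\ne t}E\|B\zeta_u\|^2\le C\Omega(v).$$

*The third term.* We have $E(\eta_u\mid\mathcal G_u)=0$ and $E\|B\eta_u\|^2\le Cv$. For distinct $t,u,w$, put

$$q'=q_t^{(\min(|t-u|,|t-w|)-\ell-1)},\qquad q''=q_w^{(|u-w|-\ell-1)},$$

$$\eta_w'=\{q'(Z_w)-\langle q',q''\rangle\}\,G(q''-q').$$

By (3.5), $\eta'_w$ is $\mathcal G_u$-measurable, so $E\langle B\eta_u,B\eta_w'\rangle=0$. Both $q_{tw}$ and $q'$ are $\mathcal G_w$-measurable, so Assumption 2 gives

$$E|q_{tw}(Z_w)-q'(Z_w)|^2\le M\,E\|q_{tw}-q'\|^2 .$$

All factors in $\eta_w$ and $\eta_w'$ are bounded. Comparing $q_{tw}$ and $q'$ with $q_t$, and $q_{wt}$ and $q''$ with $q_w$, we get

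$$(E\|\eta_w-\eta_w'\|^2)^{1/2}\le C(\bar a_{|t-u|}+\bar a_{|t-w|}+\bar a_{|u-w|}).$$

Consequently

$$|E\langle B\eta_u,B\eta_w\rangle|\le C\min(v,\ \bar a_{|t-u|}+\bar a_{|t-w|}+\bar a_{|u-w|}).$$

This also holds for $u=w$, because $\bar a_0\ge1$. The sum over $u$ and $w$ is at most $Cn\Omega(v)$. This bounds the last term of (3.4) and completes the proof. □

PROOF OF THEOREM 2.1. By Assumption 2 and successive conditioning, $L_n=dP_n/dQ_n$ exists and is at most $M^n$. It is symmetric. By (3.2) and Lemma 3.3 with $B=I$,

$$D(P_n\|Q_n)\le nE\int(1+s)\log(1+s)\,d\pi\le nE\|s\|^2\le C.$$

Relative entropy does not increase under a measurable map, so this settles the case $\pi(A)>1/2$.

Let $\pi(A)\le1/2$. Under $P_n^A$, the conditional density of the last coordinate given the others is $1+\tilde s$ on $A$, and $1-\pi(A^c)^{-1}\int_A\tilde s\,d\pi$ at the extra symbol. Here $\tilde s$ is a conditional expectation of $s$. The same argument yields

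$$D(P_n^A\|Q_n^A)\le nE\Big\{\int_A\tilde s^2d\pi+\frac{(\int_A\tilde s\,d\pi)^2}{\pi(A^c)}\Big\}\le2nE\|1_As\|^2.$$

Now $G\rho_0=\rho_0+RG\rho_0$, and $|Rf|\le M\|f\|$ almost everywhere. Hence $|G\rho_0|\le C$ and $E\|1_AG\rho_0\|^2\le C\pi(A)$. Apply Lemma 3.3 with $Bf=1_Af$. □

PROOF OF THEOREM 2.2. Under Assumptions 1–3, the bound on $c_{uw}$ in Lemma 3.1, which does not use Assumption 4, shows that $V<\infty$.

As in (3.3), the conditional density of $\tilde Z_{j+1}$ given $\tilde Z_1,\dots,\tilde Z_j$ is the conditional expectation of

$$1+\frac1{n-j}\sum_{t\notin\{\sigma(1),\dots,\sigma(j)\}}\rho_t .$$

Since $\sigma$ is independent of the process, the average has mean square norm at most $V/(n-j)$. Use the chain rule for relative entropy, and bound each term by the corresponding $\chi^2$ divergence. □

PROOF OF PROPOSITION 2.1. (i) Take $\omega_i=(U_i,Z_i)$, which has the mixing coefficients of $\{U_i\}$. Let $\mathcal G_0$ be generated by all the $U_j$ and by the $Z_j$, $j\ne0$. Then $q_0=k(\cdot\mid U_0)>0$ and $\delta_k=0$.

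(ii) Take $\omega_i=\xi_i$ and $\mathcal G_0=\sigma(\xi_j,j\ne0)$. Doeblin's condition gives geometric mixing. The conditional density of $\xi_0$ is proportional to the product of the finitely many transition densities that involve $\xi_0$. Thus $\delta_k=0$ for large $k$. The conditional and marginal laws of $\xi_0$ both lie between constant multiples of the reference measure. Hence $q_0$ lies between two positive constants.

(iii) Take $\omega_i$ and $\mathcal G_0$ as in (ii). The marginal density of $\xi_0$ is positive and continuous, and $\{(x,e):x\in O,\ m(x,e)\in J\}$ is compact. The subdensities of $X_0$ on the events $\{Y_0<j_0\}$ and $\{Y_0>j_1\}$ are bounded below on $O$, and $\pi(\{\dagger\})>0$. So Assumption 2 holds once the conditional Lebesgue densities of $\xi_0$ and $X_0$ are bounded. Assumption 4 holds if the former is positive.

In the Markov case, both conditional densities have uniformly Lipschitz logarithms, so they are positive and uniformly bounded. Again $\delta_k=0$ for large $k$.

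In the Gaussian case, mixing is geometric (Mokkadem (1988)). The spectral density is rational and positive definite. Therefore the conditional law of $\xi_0$ is normal with a fixed nonsingular covariance, and its mean is an affine function of the $\xi_j$, $j\ne0$, with geometrically decreasing coefficients. The gradient of this normal density with respect to its mean is bounded, and so are the integrals of its norm over $e$ and over $(x,e)$. Hence $q_0$ is a Lipschitz function of the mean, and $\delta_k$ decreases geometrically.

(iv) After an increasing transformation, the reference measure is uniform on $(0,1)$. Choose $c>0$ so that $(0,c)$ and $(1-c,1)$ miss all the given intervals. Take $\omega_i=(\xi_{i-d},\dots,\xi_i)$ and $\ell=d$. Let $\mathcal G_0$ be generated by the $\xi_j$, $j\notin[-d,0]$, and the $Z_j$, $j\ne0$.

Given these $\xi_j$, the block $\omega_0$ has a density that lies between two positive constants and involves finitely many neighbors. Only finitely many $Z_j$ depend on the block, so $\delta_k=0$ for large $k$. Those $Z_j$, $j\neq0$, reveal some coordinates of the block exactly. They confine the remaining coordinates, which we call free, to a set $E$.

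Move every free coordinate into $(0,c)$ if it is below $J$, and into $(1-c,1)$ otherwise. No $X_j$ with $j\neq0$ enters or leaves $O$, and no censored response changes side. Thus $E$ contains a cube of side $c$. Given $\mathcal G_0$, the free coordinates therefore have a density on $E$ that lies between two positive constants.

If a coordinate of $X_0$ is revealed by some $Z_j$, $j\ne0$, it lies in the interval that belongs to a different position. In that case $Z_0=\dagger$. Otherwise $X_0$ is free, and $Y_0$ is either free or revealed in some $I_k$, where it is censored. In every case the conditional law of $Z_0$ is at most a constant times $\pi$, and it gives positive mass to $\dagger$. The last fact forces a $\mathcal G_0$-measurable $f(Z_0)$ to equal $f(\dagger)$ a.s., which proves Assumption 4. □

## 4. Contiguity and uniform Bahadur representation

We now determine the difference that remains between $P_n$ and $Q_n$. For $f\in H_0$, put $W_n(f)=n^{-1/2}\sum_{i=1}^nf(z_i)$. Let $W$ be the centered Gaussian process on $H_0$ with covariance $\langle f,g\rangle$.

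THEOREM 4.1. *Suppose Assumptions* 1–4 *hold. There is a self-adjoint Hilbert–Schmidt operator $\Gamma$ on $H_0$ such that*

$$\langle\Gamma f,f\rangle=2\sum_{k\ge1}E\{f(Z_0)f(Z_k)\}\quad\text{for bounded }f\in H_0.\tag{4.1}$$

*Its eigenvalues satisfy $\inf_j\gamma_j>-1$. For a corresponding orthonormal eigenbasis $\{f_j\}$, put*

$$\Lambda_k(W)=\prod_{j\le k}(1+\gamma_j)^{-1/2}\exp\Big\{\frac{\gamma_jW(f_j)^2}{2(1+\gamma_j)}\Big\}.$$

*Then $\Lambda_k(W)$ converges in $L^1$ to a variable $\Lambda>0$. For every $\varepsilon>0$, the likelihood ratio $L_n=dP_n/dQ_n$ satisfies*

$$\lim_{k\to\infty}\limsup_{n\to\infty}Q_n\{|L_n-\Lambda_k(W_n)|>\varepsilon\}=0.\tag{4.2}$$

*The sequences $P_n$ and $Q_n$ are mutually contiguous, and $\|P_n-Q_n\|_{TV}\to\frac12E|\Lambda-1|$.*

For bounded $f\in H_0$ and large $n$, let $Q_{n,f}$ be the law of $n$ independent observations with $\pi$-density $1+n^{-1/2}f$. The statistics and events below may depend on unknown quantities such as $\theta$.

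COROLLARY 4.1. *Suppose Assumptions* 1–4 *hold. Let the real statistics $T_n$ and the events $E_n$ be symmetric in $Z_1,\dots,Z_n$.*

(a) *$T_n=o_P(1)$ for the process if and only if $T_n=o_P(1)$ under $Q_n$. The same holds for $O_P(1)$.*

(b) *Suppose $Q_{n,f}(E_n)\to c$ for every $f$ in some linear space of bounded functions that is dense in $H_0$. Then $P(E_n)\to c$.*

(c) *Suppose $T_n=W_n(f)+o_P(1)$ under $Q_n$ for some $f\in H_0$. Then, for the process, $T_n$ converges in law to $N(0,\langle(I+\Gamma)f,f\rangle)$.*

Part (a) applies equally to exact constants, to bandwidths chosen by leave-one-out cross-validation, and to estimators with no explicit form. Part (b) says that an i.i.d. limit law persists if $n^{-1/2}$ perturbations of the marginal law do not affect it.

We return to conditional quantiles. Let $S\subset R^d$ be compact, and put

$$w_i=\big(\{(X_i-x)/h\}^\lambda\big)_{|\lambda|<p},\qquad K_i=K((X_i-x)/h).$$

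Define $\beta^x$ so that $w_i'\beta^x$ is the Taylor polynomial of $\theta$ about $x$, of degree $p-1$, evaluated at $X_i$. Let $\hat\beta^x$ be the minimizer of least norm of

$$\sum_{i=1}^nK_i\{|Y_i-w_i'\beta|+(2\tau-1)(Y_i-w_i'\beta)\}.\tag{4.3}$$

The next assumption places no restriction on the dependence.

ASSUMPTION 5. The density of $X_1$ is bounded, and is bounded away from zero near $S$. The function $\theta$ is $p$ times continuously differentiable near $S$. The conditional distribution function $F(y\mid x)$ is continuous in $y$. For $x$ near $S$ and $y$ near $\theta(x)$ it has a density $g$, with $g(\theta(x)\mid x)$ between two positive constants and $g(y\mid x)-g(\theta(x)\mid x)=O(|y-\theta(x)|^{1/2})$ uniformly. The kernel $K\ge0$ vanishes outside the unit ball, is Lipschitz on it, and has positive integral. The bandwidth $h$ is a constant multiple of $n^{-1/(2p+d)}$.

COROLLARY 4.2. *Suppose Assumption* 5 *holds. Suppose Assumptions* 1–4 *hold either for $(X_i',Y_i)'$, or for* (2.1) *with $S\subset\operatorname{int}O$ and $\theta(S)\subset\operatorname{int}J$. Then, uniformly on $S$, $\hat\beta^x-\beta^x=O_P(h^p(\log n)^{1/2})$ and*

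$$\begin{aligned}\hat\beta^x-\beta^x={}&\Big\{\sum_{i=1}^nK_iw_iw_i'\,g(\theta(X_i)\mid X_i)\Big\}^{-1}\\&\times\sum_{i=1}^nK_iw_i\big[2\tau-I\{Y_i\le\theta(X_i)\}-F(w_i'\beta^x\mid X_i)\big]+O_P(h^{3p/2}(\log n)^{3/4}).\end{aligned}$$

*For each $x\in S$, the total variation distance between the law of $\hat\beta^x$ and its law under independence tends to zero.*

To prove Theorem 4.1, take an increasing sequence of finite partitions $\mathcal P_m$ that generates the σ-field of the state space. Cells of probability zero are ignored. Let $\Pi_m$ be the projection in $H$ onto the functions that are constant on cells, and put $H_m=\Pi_mH_0$. Let $L_n^m$ be the $Q_n$-conditional expectation of $L_n$ given the cells of all $n$ coordinates. By symmetry it depends only on the cell counts. Assumptions 1–4 are in force in the next two lemmas.

LEMMA 4.1. $\sup_n\int|L_n-L_n^m|\,dQ_n\to0$ *as* $m\to\infty$.

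PROOF. Given the cells of the coordinates, $Q_n$ is still a product measure. By (3.2),

$$\int L_n\log\frac{L_n}{L_n^m}\,dQ_n\le nE\sum_{A\in\mathcal P_m}\pi(A)\,\mathrm{Ent}_{\pi(\cdot\mid A)}(1+s).\tag{4.4}$$

Let a nonnegative function have mean $b>0$ and standard deviation $\kappa$. By Jensen's inequality, its entropy is at most

$$b\log(1+\kappa^2/b^2)\le\min(\kappa^2/b,\ \kappa)\le2\kappa^2+2\kappa|b-1|.$$

For the last step, distinguish $b\ge1/2$ from $b<1/2$. The final bound is trivial when $b=0$. Hence the sum in (4.4) is at most

$$2\|s-\Pi_ms\|^2+2\|s-\Pi_ms\|\,\|\Pi_ms\|\le4\|s\|\,\|s-\Pi_ms\|.$$

Apply the Cauchy–Schwarz inequality, and then Lemma 3.3 with $B=I$ and $B=I-\Pi_m$. This bounds (4.4) by $C\Omega(v_m)^{1/2}$, where $v_m=E\|(I-\Pi_m)G\rho_0\|^2$. By dominated convergence $v_m\to0$. Pinsker's inequality completes the proof. □

By Assumption 1 and the central limit theorem for bounded α-mixing sequences (Ibragimov (1962)), the restriction of $W_n$ to $H_m$ is asymptotically normal under $P_n$. Its limiting covariance is $I+\Gamma_m$, where $\Gamma_m$ represents the right hand side of (4.1) on $H_m$. We next strengthen this to a local limit theorem. See Röllin and Ross (2015) for the general method of combining weak convergence with stability under unit shifts.

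LEMMA 4.2. *For each $m$, the operator $I+\Gamma_m$ is nonsingular. If $\Lambda^m$ is the density of $N(0,I+\Gamma_m)$ with respect to $N(0,I)$ on $H_m$, then $L_n^m-\Lambda^m(W_n)\to0$ in $Q_n$-probability.*

PROOF. Let the cells be $A_0,\dots,A_b$, with probabilities $\pi_j$ and counts $N_j$. Put $N=(N_1,\dots,N_b)$, and let $N^-$ be the same vector for $\tilde Z_1,\dots,\tilde Z_{n-1}$. Let $\iota_1,\dots,\iota_b$ be the unit vectors, and put $\iota_0=0$.

For $k\in\mathbb Z^b$, compute $P(N^-=k,\tilde Z_n\in A_j)$ first by exchangeability and then by conditioning on $\mathcal H$. This gives

$$E\Big[\frac{N_j}n\,;\,N=k+\iota_j\Big]=E\Big[\pi_j+\int_{A_j}s\,d\pi\,;\,N^-=k\Big].$$

Divide by $\pi_j$ and sum over $k$. By Assumption 1 and Lemma 3.3,

$$\sum_k|P(N=k+\iota_j)-P(N^-=k)|\le E\Big|\frac{N_j}{n\pi_j}-1\Big|+\pi_j^{-1/2}E\|s\|=O(n^{-1/2}).$$

Comparing $j$ with $0$, we obtain

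$$\sum_k|P(N=k+\iota_j)-P(N=k)|=O(n^{-1/2}).\tag{4.5}$$

Let $U$ be uniform on $[0,1)^b$ and independent of the sample, and put $V_n=n^{-1/2}(N-EN+U)$. Denote its densities under $P_n$ and $Q_n$ by $\varphi_n$ and $\psi_n$. By (4.5), $\int|\varphi_n(y+z)-\varphi_n(y)|\,dy=O(|z|)$ uniformly in $n$. The laws of $V_n$ are tight, so $\{\varphi_n\}$ is relatively compact in $L^1$ by the Kolmogorov–Riesz theorem.

It follows that the normal limit of $V_n$ has a density $\varphi$, and that $\varphi_n\to\varphi$ in $L^1$. In particular $I+\Gamma_m$ is nonsingular. The same argument for independent data gives $\psi_n\to\psi$ in $L^1$, with $\psi$ a normal density.

We have $L_n^m=\varphi_n(V_n)/\psi_n(V_n)$. For every $z>0$, under $Q_n$,

$$E\Big[\Big|L_n^m-\frac{\varphi}{\psi}(V_n)\Big|\,;\,|V_n|\le z\Big]=\int_{|y|\le z}\Big|\varphi_n-\frac\varphi\psi\psi_n\Big|\,dy\to0.$$

By tightness and the continuity of $\varphi/\psi$, we may remove both the restriction on $V_n$ and the term $n^{-1/2}U$. After a linear change of coordinates, $\varphi/\psi$ is $\Lambda^m$. □

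PROOF OF THEOREM 4.1. Relative entropy is lower semicontinuous under weak convergence. By Theorem 2.1, the eigenvalues $\gamma_{mj}$ of $\Gamma_m$ therefore satisfy

$$\frac12\sum_j\{\gamma_{mj}-\log(1+\gamma_{mj})\}=D(N(0,I+\Gamma_m)\|N(0,I))\le C.$$

Thus they lie in a fixed compact subset of $(-1,\infty)$, and $\sup_m\sum_j\gamma_{mj}^2<\infty$. The forms $\Gamma_m$ are consistent and $\bigcup H_m$ is dense in $H_0$. They extend to a Hilbert–Schmidt operator $\Gamma$ with $\inf\gamma_j>-1$.

For bounded $f$, apply (4.1) to $\Pi_mf$ and let $m\to\infty$. The $k$-th term is dominated by $4\alpha_k\|f\|_\infty^2$, so (4.1) holds for $f$.

Since $\sum\gamma_j^2<\infty$, Kakutani's theorem shows that $\bigotimes_jN(0,1+\gamma_j)$ and $\bigotimes_jN(0,1)$ are equivalent. Hence $\Lambda_k(W)\to\Lambda$ in $L^1$, with $\Lambda>0$ and $E\Lambda=1$. Under the measure with density $\Lambda$, the process $W$ is centered Gaussian with covariance $I+\Gamma$. Therefore

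$$\Lambda^m(W)=E\{\Lambda\mid W(f),f\in H_m\}\to\Lambda\quad\text{in }L^1 .$$

For fixed $m$ and $k$, the difference $\Lambda^m(W_n)-\Lambda_k(W_n)$ converges in law under $Q_n$ to $\Lambda^m(W)-\Lambda_k(W)$. This limit is small in $L^1$ when $m$ and $k$ are large. Together with Lemmas 4.1 and 4.2, this proves (4.2).

By (4.2), under $Q_n$ and for any $g_1,\dots,g_b\in H_0$,

$$(L_n,W_n(g_1),\dots,W_n(g_b))\xrightarrow{D}(\Lambda,W(g_1),\dots,W(g_b)).\tag{4.6}$$

Le Cam's first lemma (van der Vaart (1998), Chapter 6) gives mutual contiguity. The $L_n$ are uniformly integrable by Theorem 2.1, which gives the limit of the total variation distance. □

PROOF OF COROLLARY 4.1. A symmetric statistic has the same law for the process as under $P_n$. Part (a) is then mutual contiguity. Part (c) follows from (a), (4.6) and Le Cam's third lemma.

For (b), let $f$ range over the given dense subspace. The variables $\exp\{W(f)-\|f\|^2/2\}$ span a dense subspace of $L^1(\sigma(W))$. Given $\varepsilon>0$, choose a finite combination, with coefficients $c_j$ and functions $g_j$, within $\varepsilon$ of $\Lambda$. Taking expectations shows that $|\sum c_j-1|\le\varepsilon$.

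The ratios $dQ_{n,f}/dQ_n=\exp\{W_n(f)-\|f\|^2/2+o_P(1)\}$ are bounded in $L^2(Q_n)$. By (4.6) and uniform integrability,

$$\limsup_n\Big|P_n(E_n)-\sum_jc_jQ_{n,g_j}(E_n)\Big|\le\varepsilon .$$

Hence $\limsup_n|P_n(E_n)-c|\le2\varepsilon$. □

PROOF OF COROLLARY 4.2. Under Assumption 5, an i.i.d. sequence satisfies all the conditions of Theorems 4.1 and 4.3 of Honda (2000), including his Assumption 8. Those theorems give the stated rate and representation almost surely for independent data, whichever minimizers of (4.3) are taken. In the uncensored case, Corollary 4.1(a) transfers both statements, and Corollary 2.1 gives the last assertion.

In the censored case, let $n$ be so large that every window lies in $O$. Consider the open convex set of $\beta$ for which $w_i'\beta\in\operatorname{int}J$ whenever $K_i>0$. On this set, (4.3) and its censored version differ by a constant. Both functions are convex. So if all the minimizers of one lie in this set, the two have the same minimizers.

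Fix $c>0$. For large $n$, the set contains every $\beta$ within $ch^p(\log n)^{1/2}$ of $\beta^x$, for all $x\in S$. Censoring also leaves $I\{Y_i\le\theta(X_i)\}$ unchanged in the windows. Hence the event that all minimizers obey both bounds with constant $c$ is a symmetric event in the censored data. Contiguity transfers the bounds as before. On this event the censored and uncensored estimators agree, so Corollary 2.1 again gives the last assertion. □
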